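\documentclass[a4paper]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}

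\title{Pathwise Compactness of Reachable Conditional Laws in the Wasserstein Space: A Sharp Sobolev Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the conditional laws produced by all drifts and idiosyncratic volatilities with a given bound, in a McKean--Vlasov equation on $\R^d$, lie in one compact subset of the Wasserstein space for almost every path of the common noise. Suppose that the common noise coefficient is uncontrolled, bounded in $C^{1+\gamma}$ in the state for some $\gamma>0$, and Lipschitz in the measure for the $H^{-s}$ norm. It may be random and merely measurable in time. We prove that the answer is positive if $s>1+d/2$. For $s=1+d/2$ and noises of dimension at least $d$, we construct a deterministic, state-independent coefficient, also Lipschitz for the $1$-Wasserstein distance, whose reachable set is almost surely not tight at any positive time. The question comes from the sets of random measures on which Cheung, Qiu and Badescu test viscosity solutions of stochastic Hamilton--Jacobi--Bellman equations.
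\end{abstract}

\section{Introduction}

In mean field control, a planner steers a large population through the distribution of a representative agent. The subject has grown alongside the mean field games of Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}; see Carmona and Delarue \cite{CD}. When the agents share a common noise, the planner's state is a conditional law. It moves in the Wasserstein space $\cP_2(\R^d)$, whose balls are not compact, so a viscosity theory must find its extremal points by some other means.

Wu and Zhang \cite{WZ} look for them among the laws of It\^o processes with bounded characteristics. Cheung, Qiu and Badescu \cite{CQB} carry this idea to stochastic Hamilton--Jacobi--Bellman (HJB) equations, whose coefficients are random. Their set $\cP_L^\tau$ of conditional laws has a new feature: it is stable under pasting along events observed at the \emph{final} time $\tau$. In effect, the control used on $[0,\tau]$ is selected after the common noise has been seen. This raises the question of how far a bounded control can move a population when it is selected with hindsight.

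To be specific, consider
\begin{equation}\label{eq:sde}
X_t=\xi+\int_0^tb_u\,du+\int_0^t\sigma_u\,dW_u+\int_0^t\sigma^0_u(X_u,\rho_u)\,dW^0_u,\qquad \rho_t=\mathcal L(X_t\,|\,W^0),
\end{equation}
where $W,W^0$ are independent $m$-dimensional Brownian motions, $\sigma^0$ is a given random field, and $b,\sigma$ range over all adapted processes bounded by $L$. Let $\cR(\omega^0)$ be the smallest random closed subset of $C([0,T];\cP_2(\R^d))$ that contains each flow $\rho$ almost surely. \emph{Is $\cR(\omega^0)$ almost surely compact?}

Two observations explain this formulation. Compactness in probability, which is asserted in \cite[Theorem A.8]{CQB}, is incompatible with pasting (Proposition \ref{prop:structure}), whereas compactness for fixed $\omega^0$ still yields extremal points (Corollary \ref{cor:max}). Also, the sets in \cite{CQB} are built with an integrand of $W^0$ that is fixed in advance, in which case the answer is easily seen to be positive. If $\sigma^0$ depends on the state or the law, that integrand changes with the control. The feedback in \eqref{eq:sde} is then needed for the set to contain the controlled conditional laws.

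Our answer is a sharp threshold. Let $\sigma^0$ be bounded in $C_b^{1+\gamma}$ as a function of $x$, for some $\gamma>0$, and suppose that
\begin{equation}\label{eq:sob}
|\sigma_t^0(x,\mu)-\sigma_t^0(x,\nu)|\le K\|\mu-\nu\|_{H^{-s}(\R^d)}.
\end{equation}
\begin{enumerate}[(a)]
\item If $s>1+d/2$, then $\cR$ is almost surely compact. All controlled flows obey L\'evy's modulus of continuity with one random constant, which has moments of every order (Theorem \ref{thm:compact}).
\item If $s=1+d/2$ and $m\ge d$, then for every initial law and every $L>0$ there is a deterministic coefficient $\sigma^0_t(\mu)$, also $\cW_1$-Lipschitz, for which the reachable laws are almost surely not tight at any $t>0$ (Theorem \ref{thm:failure}).
\end{enumerate}
The example in (b) covers all smaller $s$ too. It shows that the usual bounded and Wasserstein-Lipschitz assumptions do not suffice, even for $d=1$. The exponent is suggested by the following count. A volatility control can rearrange $h^{-d}$ cells of size $h$ in time $h^2$. This gives $\exp(ch^{-d})$ profiles at mutual $H^{-s}$ distance $h^s$. Selecting the best one gains $h^s\cdot h\cdot h^{-d/2}$ from the common noise in each period, or $h^{s-1-d/2}$ per unit time.

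Compactness \emph{in law} of controlled systems is well understood; see Djete, Possama\"i and Tan \cite{DPT}. It gives no information on a supremum over controls at fixed $\omega^0$. The closest results of the latter type come from rough paths. Diehl, Friz and Gassiat \cite{DFG} and Friz, L\^e and Zhang \cite{FLZ} study pathwise control in finite dimension, and note that the problem degenerates if the control enters the rough coefficient directly. Bank, Dause, de Feo and Friz \cite{BDFF} allow random coefficients, and Friz, Hocquet and L\^e \cite{FHL} treat McKean--Vlasov equations with rough common noise. These theories give bounds that are uniform in $b$ and $\sigma$. They require the common noise coefficient to be a controlled path in time and, in the mean field case, differentiable in the measure. Result (a) needs neither property, although it does not contain those results. Result (b) shows that degeneracy can occur without any control in $\sigma^0$. On the PDE side, negative Sobolev distances are used by Soner and Yan \cite{SY}, and a condition of the form \eqref{eq:sob} is among the assumptions of Bayraktar, Ekren, He and Zhang \cite{BEHZ}. We know of no earlier pathwise compactness theorem for \eqref{eq:sde} with general law-dependent coefficients that are only measurable in time, and of no earlier sharp threshold.

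The first difficulty is that Brownian paths have too much metric entropy for chaining to bound the last integral in \eqref{eq:sde}. We therefore cover the integrands by finitely many \emph{adapted processes}, as in the sequential covers of Rakhlin, Sridharan and Tewari \cite{RST}. The members of the cover predict the effect of $W^0$ by an Euler step. The effect of $W$ is removed by a martingale cancellation, in the spirit of L\^e's stochastic sewing \cite{Le}. The accuracy of the prediction is itself one of the estimates to be proved, so we argue by induction from fine to coarse scales. The second difficulty is the endpoint in (b), where one scale gives only a bounded gain. We superpose infinitely many scales and keep the volatility bounded by a stopping argument.

The paper is organized as follows. Section 2 defines the reachable set and identifies the pasted laws with its selections. Section 3 proves (a) and (b) and draws the consequences for extremal points. Two standard estimates are proved in the Appendix.

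\section{The Reachable Set of the McKean--Vlasov Control Problem}

\subsection{Probability Space and Notations}

We work on $(\Omega^0\times\Omega^1,\PP=\PP^0\otimes\PP^1)$. The first factor is the Wiener space of $W^0$, with augmented filtration $\mathbb F^0=(\cF^0_t)$. The second carries $W$ and an independent atomless $\sigma$-algebra $\mathcal G$. We write $\mathbb F=(\cF_t)$ for the augmented filtration generated by $\mathcal G,W,W^0$, and $\E^i$ for integration against $\PP^i$. Put
\[
\|Z\|_p:=(\E^1|Z|^p)^{1/p},\qquad \|Z\|:=\|Z\|_4 .
\]
These norms are functions of $\omega^0$. Since $W$ remains a Brownian motion in the filtration $(\cF_T^0\vee\cF_t)$, martingale inequalities for $W$-integrals hold under $\E^1$ for almost every $\omega^0$.

We write $\mu(g)=\int g\,d\mu$, and $\cW_p$ for the $p$-Wasserstein distance. The $C_b^{1+\gamma}$ norm is the sum of the supremum norms of a function and its gradient and the $\gamma$-H\"older seminorm of the gradient.

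\subsection{Admissible Controls and Assumptions}

Fix $T,L>0$ and $\rho_0\in\cP_2(\R^d)$. A control is a triple $\alpha=(\xi,b,\sigma)$, where $\xi$ is $\mathcal G$-measurable with law $\rho_0$, and $b,\sigma$ are $\mathbb F$-progressive processes in $\R^d$ and $\R^{d\times m}$ with $|b|,|\sigma|\le L$.

\begin{assumption}[$\cA$1]
The field $\sigma^0:[0,T]\times\Omega^0\times\R^d\times\cP_2(\R^d)\to\R^{d\times m}$ is $\mathbb F^0$-progressive, bounded by $K$, and $K$-Lipschitz in $(x,\mu)$ with respect to $\cW_2$.
\end{assumption}

Under ($\cA$1), equation \eqref{eq:sde} has a unique strong solution $X^\alpha$. Its conditional laws $\rho^\alpha_t(\omega^0)=\mathcal L(X_t^\alpha(\omega^0,\cdot))$ form a continuous $\mathbb F^0$-adapted process. For the positive result we add the following.

\begin{assumption}[$\cA$2]
There are $\gamma\in(0,1]$, a separable Hilbert space $H$ and $\Psi:\R^d\to H$ with $\|\Psi\|_{C_b^{1+\gamma}}\le K$ such that, for all values of the arguments,
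\[
\|\sigma^0_t(\cdot,\mu)\|_{C_b^{1+\gamma}}\le K,\qquad |\sigma^0_t(x,\mu)-\sigma^0_t(x,\nu)|\le K|\mu(\Psi)-\nu(\Psi)|_H .
\]
\end{assumption}

\begin{remark}
Take $H=H^{-s}(\R^d)$ and $\Psi(x)=\delta_x$. In Fourier variables, $\Psi(x)=e^{-ix\cdot\zeta}\in L^2((1+|\zeta|^2)^{-s}d\zeta)$, so $\Psi\in C_b^{1+\gamma}$ whenever $\gamma<s-1-d/2$. Hence the hypotheses of (a) imply ($\cA$1) and ($\cA$2), after decreasing $\gamma$ and increasing $K$. Assumption ($\cA$2) also allows any Lipschitz dependence on finitely many moments $\mu(g_i)$ with $g_i\in C_b^{1+\gamma}$.
\end{remark}

\subsection{The Problem}

The random variables on $\Omega^0$ with values in the Polish space $C([0,T];\cP_2(\R^d))$ form a separable metric space under convergence in probability. Choose controls $\alpha_n$ whose flows $\rho^{\alpha_n}$ are dense among all the flows $\rho^\alpha$.

\begin{definition}
The reachable sets are
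\[
\cR(\omega^0):=\overline{\{\rho^{\alpha_n}(\omega^0):n\ge1\}}\subset C([0,T];\cP_2(\R^d)),\qquad \cR_t(\omega^0):=\overline{\{\rho_t^{\alpha_n}(\omega^0):n\ge1\}}\subset\cP_2(\R^d).
\]
For an $\mathbb F^0$-stopping time $\tau\le T$, a pasting is a random measure $\sum_{i\le n}\rho_\tau^{\beta_i}1_{A_i}$, where the $\beta_i$ are controls and $(A_i)$ is an $\cF^0_\tau$-measurable partition of $\Omega^0$. We denote by $\cP_L^\tau$ the closure of the pastings in probability.
\end{definition}

We speak of the \emph{frozen case} when $\sigma^0_u(X_u,\rho_u)$ is replaced by a fixed bounded $\mathbb F$-progressive process. This is the setting of \cite[Appendix A.3]{CQB}. There the closure is taken at the level of the states, which gives a set lying between the pastings and $\cP_L^\tau$. Part (ii) below is an instance of the correspondence between decomposable sets and selections due to Hiai and Umegaki \cite{HU}.

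\begin{proposition}\label{prop:structure}
Under ($\cA$1), and also in the frozen case, the following hold.
\begin{enumerate}[(i)]
\item For every control $\alpha$, almost surely $\rho^\alpha\in\cR$ and $\rho^\alpha_t\in\cR_t$ for all $t$. Up to a null set, the reachable sets do not depend on $(\alpha_n)$.
\item $\cP_L^\tau$ is the set of $\cF_\tau^0$-measurable random measures $\boldsymbol\rho$ such that $\boldsymbol\rho\in\cR_\tau$ almost surely.
\item For $t\in(0,T]$, the pastings at time $t$ are not relatively compact in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $\rho^\alpha$ is an almost sure limit of flows taken from $(\rho^{\alpha_n})$. This gives (i) and one inclusion in (ii). Conversely, given a selection $\boldsymbol\rho$, choose the first of $\rho_\tau^{\alpha_1},\dots,\rho_\tau^{\alpha_n}$ that is nearest to $\boldsymbol\rho$. These pastings converge almost surely to $\boldsymbol\rho$.

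For (iii), the constant drifts $\pm L\mathbf e_1$ give different values of $\E X_t$. Their conditional laws $\rho_t^\pm$ are therefore at distance at least some $\eta>0$ on an event $A\in\cF_t^0$ of positive probability. As $\cF_t^0$ is atomless, it contains sets $A_n\subset A$ with $\PP^0(A_n\triangle A_{n'})=\PP^0(A)/2$ for $n\ne n'$. The sequence $\rho_t^+1_{A_n}+\rho_t^-1_{A_n^c}$ has no Cauchy subsequence.
\end{proof}

\begin{remark}
The compactness claim in \cite{CQB} rests on the criterion quoted there as Theorem A.6, that uniform integrability and tightness imply relative compactness in $L^p$. A Rademacher sequence violates it. The Díaz--Mayoral theorem contains the missing condition of scalar relative compactness; see \cite{vN}.
\end{remark}

\section{A Sharp Threshold for Pathwise Compactness}

\subsection{Compactness above the Threshold}

\subsubsection{An a priori estimate}

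In this subsection, $C$ denotes constants that depend only on $d,m,\gamma,K,L$. By Brownian scaling we may take $T=1$.

\begin{lemma}\label{lem:apriori}
Let ($\cA$1) and ($\cA$2) hold. There is $\Lambda_*=\Lambda_*(d,m,\gamma,K,L)$ with the following property. For every power of two $\Lambda\ge\Lambda_*$ there is $\Omega_\Lambda\in\cF_1^0$, with $\PP^0(\Omega_\Lambda)\ge1-e^{-\Lambda}$, such that for every control,
\begin{equation}\label{eq:apriori}
\|X_t-X_r\|\le\Lambda^{53}\sqrt{(t-r)\log\tfrac2{t-r}},\qquad0\le r<t\le1,
\end{equation}
almost surely on $\Omega_\Lambda\cap\{\sup_t\E^1|X_t|\le\Lambda^{100}\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} (Preparations.) Put $F_t(x,\mu(\Psi)):=\sigma_t^0(x,\mu)$. Extend $F_t(x,\cdot)$ by continuity to the closure of the convex set $\{\mu(\Psi):\mu\in\cP_2(\R^d)\}$, and then to $H$ by metric projection. The extension is $K$-Lipschitz in $y\in H$ and bounded by $K$ in $C_b^{1+\gamma}$ as a function of $x$. With $\nabla=\nabla_x$, interpolation between $C_b$ and $C_b^{1+\gamma}$ gives
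\begin{equation}\label{eq:holder}
|\nabla F_t(x,y)-\nabla F_t(x',y')|\le C\big(|x-x'|\wedge1+|y-y'|\big)^{\gamma/2}.
\end{equation}
Set
\[
Y_t=\E^1\Psi(X_t),\quad M_t=\int_0^t\sigma_u\,dW_u,\quad N_t=\int_0^tF_u(X_u,Y_u)\,dW_u^0,\quad A_{r,t}(x,y)=\int_r^tF_u(x,y)\,dW^0_u .
\]
Almost surely, $X-\xi$, $M$ and $N$ are continuous in $L^4(\PP^1)$, and $\|M_t-M_r\|_8\le C\sqrt{t-r}$.

Let $\cB\subset H$, $w$ and $\eps$ be as in Lemma \ref{lem:entropy}, with $\eps\le\gamma/(1600d)$. Put
\[
\kappa=\eps^2/2,\qquad h_k=2^{-k},\qquad\delta_k=\Lambda^3h_k^{1/2+\kappa},\qquad2^{n_0}=\Lambda^{100}.
\]
Dyadic intervals of length $h_k$ are said to be of generation $k$, and $u_k$ is the largest multiple of $h_k$ not exceeding $u$. Our estimates concern $k\ge n_0$, for which $\Lambda\le h_k^{-1/100}$ and $\delta_k/\Lambda\le h_k^{1/4}$.

All processes below are defined on the whole probability space, but we estimate them only where $\sup_t\E^1|X_t|\le\Lambda^{100}$. There Jensen's inequality gives $\|1/w(\theta X_t+(1-\theta)X_r)\|_2\le2\Lambda$ for $\theta\in[0,1]$. The mean value formula and the Cauchy--Schwarz inequality then yield
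\begin{equation}\label{eq:inB}
Y_t\in2\Lambda\cB,\qquad Y_t-Y_r\in2\Lambda\|X_t-X_r\|\,\cB .
\end{equation}

We next describe $\Omega_\Lambda$. For an interval $J$ with left endpoint $a$, let $\sS_J(g)=\sup_{t\in J}|\int_a^tg\,dW^0|$, and let $|g|_J$ be the norm in $L^2(J)$. A \emph{catalogue of type $(J,k,\ell)$}, where $\ell\ge\Lambda k$, is a family of at most $e^\ell$ $\mathbb F^0$-progressive processes on $J$, all bounded by $C$. By Lemma \ref{lem:deviation}(i), outside an event of $\cF_1^0$ of probability at most $e^{-\ell}$, every member $g$ satisfies $\sS_J(g)\le C\sqrt\ell\,(|g|_J+h_k^2)$.

An $\mathbb F$-progressive process is \emph{drawn from} the catalogue if almost surely its path on $J$ is the path of some member, which may depend on $\omega$. By Lemma \ref{lem:deviation}(ii), it satisfies the same bound. Minkowski's inequality then gives
\begin{equation}\label{eq:cat}
\|\sS_J(g)\|\le C\sqrt\ell\,\Big(|J|^{1/2}\sup_{u\in J}\|g_u\|+h_k^2\Big)
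\end{equation}
almost surely outside the exceptional event. For each $k\ge n_0$ we shall use at most $Ck2^k$ catalogues, and \emph{none of them depends on the control}. Let $\Omega_\Lambda$ be the complement of the union of their exceptional events. Then $\PP^0(\Omega_\Lambda^c)\le\sum_{k\ge n_0}Ck2^ke^{-\Lambda k}\le e^{-\Lambda}$ for large $\Lambda$. From now on we work on the event in the statement.

\medskip\noindent
\textbf{Step 2.} (The induction hypothesis.) For $0<\eta\le1\le R$, fix a Borel map $Q_{\eta,R}:\R^d\to\R^d$ with at most $C(R/\eta)^d$ values, which moves the points of $\{|x|\le R\}$ by at most $\eta$ and sends all other points to $0$. By Markov's inequality,
\[
\big\||Q_{\eta,R}(X_t)-X_t|\wedge1\big\|\le\eta+\PP^1(|X_t|>R)^{1/100}\le\eta+\Lambda R^{-1/100}.
\]
Let $q_k$ be the map with $\eta=h_k$ and $R=h_k^{-100}$. Its error in this sense is at most $2\Lambda h_k$, and it has at most $e^{Ck}$ values. Let $Q_k$ be the map with $\eta=1/R=h_k^{1/(16d)}$. Its error is at most $2\Lambda h_k^\eps$, and it has at most $Ch_k^{-1/8}$ values. Let $\pi_j$ be a Borel nearest-point map from $H$ to a $\Lambda2^{-j}$-net of $2\Lambda\cB$ with at most $\exp(C2^{(2-2\eps)j})$ points.

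With $u^*=u_{\lceil3k/4\rceil}$, define the adapted processes
\begin{gather*}
x_u^k=Q_k(X_{u^*}),\qquad y_u^k=\pi_{\lceil\eps k\rceil}(Y_{u^*}),\qquad e_u^k=F_u(x_u^k,y_u^k),\qquad D_u^k=\nabla F_u(x_u^k,y_u^k),\\
E_u^k=\int_{u_k}^ue^k\,dW^0=A_{u_k,u}(x_u^k,y_u^k).
\end{gather*}
Let $I$ be of generation $k$. As $(x,y)$ runs through the possible values of $(x^k,y^k)$, the processes $F(x,y)$ and $\partial_iF(x,y)$ form a catalogue of type $(I,k,\Lambda kh_k^{-2\eps})$. Here and below, the factor $\Lambda$ absorbs the constant in the count. Thus, for all these $(x,y)$,
\begin{equation}\label{eq:crude}
\sS_I(F(x,y))+\sum_i\sS_I(\partial_iF(x,y))\le Ch_k^{1/3}.
\end{equation}

We shall prove, for all $k\ge n_0$, the statement
\[
(\mathrm H_k):\qquad\|X_u-X_{u_k}\|\le\Lambda^2\sqrt{kh_k}\quad\text{and}\quad\|N_u-N_{u_k}-E_u^k\|\le\Lambda^2h_k^{1/2+\kappa}\quad\text{for all }u .
\]
Suppose that the first inequality holds, even with an extra factor $2$. Adding at most $h_k^{-1/4}$ increments gives $\|X_u-X_{u^*}\|\le Ch_k^{1/8}$, and hence
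\begin{equation}\label{eq:coarse}
\big\||X_u-x_u^k|\wedge1\big\|+|Y_u-y_u^k|\le C\Lambda h_k^\eps\quad\text{for all }u .
\end{equation}

\medskip\noindent
\textbf{Step 3.} ($(\mathrm H_k)$ holds for large $k$.) In this step the threshold for $k$ may depend on the control and on $\omega^0$. Let $I$ be of generation $k$, and let $g$ be $F(X,Y)$ or $F(X,Y)-e^k$. By Lemma \ref{lem:deviation}(i) with $\ell=20k$ and the Cauchy--Schwarz inequality, the variable
\[
Z_I=\big(\sS_I(g)-C\sqrt k\,(|g|_I+h_k^2)\big)^+
\]
satisfies $\E Z_I^4\le Ce^{-20k}$. Therefore $\sum_k\sum_Ih_k^{-8}\|Z_I\|^4$ has finite expectation. Almost surely, for all large $k$ and all $I$,
\[
\|\sS_I(g)\|\le C\sqrt k\,\Big(\sqrt{h_k}\sup_u\|g_u\|+h_k^2\Big).
\]
The first choice of $g$ gives the first inequality in $(\mathrm H_k)$, and so \eqref{eq:coarse}. The second choice then gives the bound $C\Lambda\sqrt k\,h_k^{1/2+\eps}$, which implies the second inequality.

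\medskip\noindent
\textbf{Step 4.} (Approximation of the integrand.) Fix $n\ge n_0$ and work on the event where $(\mathrm H_k)$ holds for all $k>n$. Our aim in Steps 4--6 is $(\mathrm H_n)$. From $(\mathrm H_{n+1})$ we have $\|X_u-X_{u_n}\|\le2\Lambda^2\sqrt{nh_n}$, so \eqref{eq:coarse} holds for all $k\ge n$. Fix $J=[a,a+h_n)$ of generation $n$. For $k>n$ and $u\in J$, put $\Delta_u^k=M_u-M_{u_k}$. By $(\mathrm H_k)$,
\begin{equation}\label{eq:Xexp}
\|X_u-X_{u_k}-\Delta_u^k-E_u^k\|\le C\delta_k .
\end{equation}

We first predict the increment of $Y$. Let $\mu_u^k(x)$ be $\PP^1(x_u^k=x)$ rounded down to a multiple of $h_k$, and set
\[
p_u^k=\sum_{x\in Q_k(\R^d)}\mu_u^k(x)\,\nabla\Psi(x)\,A_{u_k,u}(x,y_u^k).
\]
Apply \eqref{eq:coarse} at $u$ and $u_k$, noting that $x^k_{u_k}=x_u^k$. The mean value formula gives
\[
\big|Y_u-Y_{u_k}-\E^1[\nabla\Psi(x_u^k)(X_u-X_{u_k})]\big|\le C(\Lambda h_k^\eps)^\gamma\Lambda^2\sqrt{kh_k}\le C\delta_k .
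\]
The martingale property gives $\E^1[\nabla\Psi(x_u^k)\Delta_u^k]=0$. By \eqref{eq:crude}, $\E^1[\nabla\Psi(x_u^k)E_u^k]$ differs from $p_u^k$ by at most $Ch_k^{7/8}$. Together with \eqref{eq:Xexp}, this shows that
\[
|Y_u-Y_{u_k}-p_u^k|\le C\delta_k .
\]

Next we discretize $Y_{u_k}$. The interval $[a,u_k)$ is the disjoint union of its maximal dyadic subintervals, at most one from each generation $i\in(n,k]$. By \eqref{eq:inB} and $(\mathrm H_i)$, the increment of $Y$ over such an interval belongs to $2\Lambda^3\sqrt{ih_i}\,\cB$. Replace it by a nearest point in a fixed $\delta_k$-net of that set, given by Lemma \ref{lem:entropy}. Do the same for $Y_a\in2\Lambda\cB$. Let $\hat Y_u^k$ be the sum of these net points and $p_u^k$, so that $|Y_u-\hat Y_u^k|\le Ck\delta_k$. Define the progressive process
\[
g_u^k=F_u\big(q_k(X_{u_k})+E_u^k,\ \hat Y_u^k\big),\qquad u\in J .
\]
By \eqref{eq:Xexp}, $\|F_u(X_u-\Delta_u^k,Y_u)-g_u^k\|\le Ck\delta_k$. Moreover, \eqref{eq:holder}, \eqref{eq:coarse} and the inequality $\|Z^{\gamma/2}\Delta\|\le\|Z\|^{\gamma/2}\|\Delta\|_8$ for $Z\ge0$ give
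\begin{equation}\label{eq:lin}
\|F_u(X_u,Y_u)-F_u(X_u-\Delta_u^k,Y_u)-D_u^k\Delta_u^k\|+\|(D_u^k-D_u^{k+1})\Delta_u^{k+1}\|\le C(\Lambda h_k^\eps)^{\gamma/2}\sqrt{h_k}\le C\delta_k .
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
\|F_u(X_u,Y_u)-g_u^k-D_u^k\Delta_u^k\|\le Ck\delta_k .
\end{equation}

The process $g^k$ is built from the integrals $A(x,y)$ and from finitely many finite-valued data. Freezing the data at arbitrary deterministic values gives $\mathbb F^0$-progressive processes that do not depend on the control. All our remaining catalogues are obtained in this way. The logarithm of the number of possible data has three contributions.
\begin{itemize}
\item The triple $(x^k,y^k,\mu^k)$ is constant on each of at most $1+2h_nh_k^{-3/4}$ intervals covering $J$, and each interval contributes $Ch_k^{-1/4}$.
\item The points $q_k(X_{u_k})$ contribute $Ckh_n/h_k$.
\item The net point for $Y_a$ contributes $C(\Lambda/\delta_k)^{2-2\eps}$, and those for the increments contribute
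\[
C\sum_{i=n+1}^k\frac{h_n}{h_i}\Big(\sqrt{ih_i}\,h_k^{-1/2-\kappa}\Big)^{2-2\eps}\le Ckh_nh_k^{-1-2\kappa+2\kappa\eps}.
\]
\end{itemize}
The total is at most $C\ell_k/\Lambda$, where
\[
\ell_k:=\Lambda\Big[(\Lambda/\delta_k)^{2-2\eps}+kh_nh_k^{-1-2\kappa+2\kappa\eps}\Big].
\]
We have $\ell_k\ge\Lambda k$ and $\ell_{k+1}\le C\ell_k$. Since $\delta_k/\Lambda\le h_k^{1/4}$ and $\Lambda^2\sqrt{h_n}\le h_n^{1/4}$,
\begin{equation}\label{eq:sum}
\sum_{k>n}k\delta_k\sqrt{\ell_k}\le\Lambda^{3/2}\sum_{k>n}k\Big(h_k^{\eps/4}+h_n^{1/4}\sqrt k\,h_k^{\kappa\eps}\Big)\le C\Lambda^{3/2}h_n^{\eps/5}.
\end{equation}

\medskip\noindent
\textbf{Step 5.} (Chaining in time.) Put $v_u^k=M_{u_{k+1}}-M_{u_k}$ and $\hat v_u^k=Q_{h_k,1}(v_u^k)$. Then $|\hat v^k|\le2$ and $|\hat v^k-v^k|\le h_k+|v^k|^2$, so $\|\hat v_u^k-v_u^k\|\le Ch_k$. By \eqref{eq:lin} and \eqref{eq:key}, the process
\[
R^k=g^{k+1}-g^k-D^k\hat v^k
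\]
satisfies $\|R_u^k\|\le Ck\delta_k$. The values of $\hat v^k$ add $Ckh_n/h_k$ to the count, so $R^k$ is drawn from a catalogue of type $(J,k,\ell_k)$. By \eqref{eq:cat},
\[
\|\sS_J(R^k)\|\le C\sqrt{h_n}\,k\delta_k\sqrt{\ell_k}.
\]

For the other term, fix $t\in J$ and write
\[
\int_a^tD^k\hat v^k\,dW^0=\sum_IB_I\hat v_I .
\]
Here $I$ runs over the intervals of generation $k$ in $J$, $v_I$ is the increment of $M$ over the left half of $I$, and $\hat v_I=Q_{h_k,1}(v_I)$. The matrix $B_I$ is the $W^0$-integral of $D^k$ over the part of the right half of $I$ before $t$. It is $\cF_1^0\vee\cF_{\inf I}$-measurable, and $|B_I|\le Ch_k^{1/3}$ by \eqref{eq:crude}. Hence $\sum_IB_Iv_I$ is a martingale transform under $\E^1$, and the Burkholder--Davis--Gundy inequality gives
\[
\Big\|\sum_IB_I\hat v_I\Big\|\le\Big\|\sum_IB_Iv_I\Big\|+Ch_k^{1/3}h_n\le Ch_k^{1/3}\sqrt{h_n}.
\]

By \eqref{eq:key} and Lemma \ref{lem:deviation}(ii), $\sS_J(F(X,Y)-g^k)\to0$ in probability on the event under consideration. Summing over $k>n$ and using Fatou's lemma and \eqref{eq:sum}, we obtain
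\begin{equation}\label{eq:fine}
\Big\|N_t-N_a-\int_a^tg^{n+1}\,dW^0\Big\|\le C\Lambda^{3/2}h_n^{1/2+\eps/5},\qquad t\in J .
\end{equation}
This holds first for rational $t$, and then for all $t$ by continuity.

\medskip\noindent
\textbf{Step 6.} (Chaining in the measure.) Let $j_0=\lceil\eps n\rceil$, and let $j_1$ be the largest integer with $\Lambda2^{-j_1}\ge\delta_{n+1}$. Then $j_0\le j_1\le n$. Put
\[
f_u^j=F_u(q_n(X_a),\pi_j(Y_a)),\qquad0\le j\le j_1 .
\]
The difference $g^{n+1}-f^{j_1}$ is drawn from a catalogue of type $(J,n+1,\ell_{n+1})$. Comparing both terms with $F(X,Y)$ gives
\[
\|g_u^{n+1}-f_u^{j_1}\|\le C\big(n\delta_{n+1}+\Lambda^2\sqrt{nh_n}\big)\le Cn\delta_{n+1}h_n^{-\kappa}.
\]
Since $2\kappa\le\eps/5$, \eqref{eq:cat} and \eqref{eq:sum} yield
\begin{equation}\label{eq:link}
\|\sS_J(g^{n+1}-f^{j_1})\|\le C\Lambda^{3/2}h_n^{1/2+\kappa}.
\end{equation}
For $j<j_1$, the process $g=f^{j+1}-f^j$ satisfies $\|g_u\|\le C\Lambda2^{-j}$ and is drawn from a catalogue of type $(J,n,\Lambda n2^{(2-2\eps)j})$. Hence
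\begin{equation}\label{eq:static}
\|\sS_J(g)\|\le C\Lambda^{3/2}\sqrt{nh_n}\,2^{-\eps j}.
\end{equation}
The same two properties, and so \eqref{eq:static}, hold for $g=f^0$ with $j=0$. By \eqref{eq:coarse}, they also hold for $g=e^n-f^{j_0}$ with $j=j_0$.

Combine \eqref{eq:fine} and \eqref{eq:link} with \eqref{eq:static}, summed once from $j=0$ and once from $j=j_0$. For $t\in J$ this gives
\begin{align*}
\|N_t-N_a\|&\le C\Lambda^{3/2}\sqrt{nh_n},\\
\|N_t-N_a-E_t^n\|&\le C\Lambda^{3/2}\big(h_n^{1/2+\kappa}+\sqrt n\,h_n^{1/2+\eps^2}\big)\le C\Lambda^{3/2}h_n^{1/2+\kappa}.
\end{align*}
The drift and $M$ contribute at most $C\sqrt{h_n}$ to $\|X_t-X_a\|$. As $C$ does not depend on $\Lambda$ or $n$, this proves $(\mathrm H_n)$ when $\Lambda_*$ is large.

By Step 3 and downward induction, $(\mathrm H_k)$ holds for every $k\ge n_0$. This gives \eqref{eq:apriori} when $t-r\le h_{n_0}$. For longer intervals, the triangle inequality gives $\|X_t-X_r\|\le C\Lambda^{52}\sqrt{n_0}\,(t-r)$, which also implies \eqref{eq:apriori} for large $\Lambda$.
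\end{proof}

\subsubsection{Compactness}

\begin{theorem}\label{thm:compact}
Let ($\cA$1) and ($\cA$2) hold. There is a random variable $\Gamma$ on $\Omega^0$, with finite moments of all orders, such that for every control $\alpha$, almost surely,
\begin{equation}\label{eq:modulus}
\cW_2(\rho_t^\alpha,\rho_r^\alpha)\le\big(\E^1|X_t^\alpha-X_r^\alpha|^4\big)^{1/4}\le\Gamma\sqrt{(t-r)\log\tfrac{2T}{t-r}},\qquad0\le r<t\le T .
\end{equation}
Moreover, $\cR$ is almost surely compact in $C([0,T];\cP_2(\R^d))$.
\end{theorem}

\begin{proof}
Take $T=1$. Let $\Lambda_0(\omega^0)$ be the least power of two that is at least $\max\{8,\Lambda_*,\int|x|\,d\rho_0\}$ and satisfies $\omega^0\in\Omega_\Lambda$ for all powers of two $\Lambda\ge\Lambda_0$. This variable has an exponential tail and does not depend on the control.

Given a control, $\sup_t\E^1|X_t|$ is almost surely finite. Let $\Lambda\ge\Lambda_0$ be the least power of two for which it is at most $\Lambda^{100}$. If $\Lambda>\Lambda_0$, Lemma \ref{lem:apriori} would give
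\[
(\Lambda/2)^{100}<\sup_t\E^1|X_t|\le\Lambda+\Lambda^{53},
\]
which is false for $\Lambda\ge8$. Hence $\Lambda=\Lambda_0$, and \eqref{eq:modulus} holds with $\Gamma=\Lambda_0^{53}$.

Outside one null set, \eqref{eq:modulus} holds for all the $\alpha_n$, so their flows are equicontinuous. Each $X_t^{\alpha_n}(\omega^0,\cdot)$ is the sum of a variable with law $\rho_0$ and a variable bounded by $\Gamma(\omega^0)$ in $L^4(\PP^1)$. The squares of these sums are uniformly integrable, so their laws are relatively compact in $\cP_2(\R^d)$. The Arzel\`a--Ascoli theorem completes the proof.
\end{proof}

\begin{remark}
The modulus in \eqref{eq:modulus} is optimal already for constant $\sigma^0\ne0$. In the frozen case, $N$ does not depend on the control, and the last paragraph of the proof gives compactness without Lemma \ref{lem:apriori}. We do not know whether Lipschitz continuity in $x$ can replace the $C_b^{1+\gamma}$ bound on $\sigma^0$.
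\end{remark}

\subsection{Loss of Compactness at the Threshold}

Let $\sT_\theta\mu$ denote the translate of $\mu$ by $\theta\mathbf e_1$.

\begin{theorem}\label{thm:failure}
Let $m\ge d$, $s=1+d/2$, $T,L>0$ and $\rho_0\in\cP_2(\R^d)$. Put $\lambda=L/\sqrt{3d}$ and $\bar\rho_t=\rho_0*\mathcal N(0,\lambda^2tI_d)$. There is a deterministic Borel coefficient $\sigma^0_t(\mu)$, independent of $x$, with
\[
|\sigma_t^0(\mu)|\le1,\qquad|\sigma_t^0(\mu)-\sigma_t^0(\nu)|\le\min\big\{\cW_1(\mu,\nu),\|\mu-\nu\|_{H^{-s}}\big\},
\]
such that almost surely, for every $t\in(0,T]$, the set $\cR_t$ contains $\sT_\theta\bar\rho_t$ for arbitrarily large $\theta$. Only controls with $b=0$ and diagonal volatility with entries in $[\lambda/\sqrt3,\sqrt3\lambda]$ are needed.
\end{theorem}

\begin{proof}
We construct $\sigma^0$ separately on each interval $J=[2^{-i-1},2^{-i})\subset(0,T]$, $i\ge0$, and set it equal to zero elsewhere. Fix such a $J$. The constants $c,C>0$ may depend on $J,\rho_0,L,d$, but not on the integers $k_0,k$ below. We use the translation-invariant distance
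\[
\sD(\mu,\nu)=\sup\big\{\mu(g)-\nu(g):\|g\|_{H^s}+\|g\|_\infty+\|\nabla g\|_\infty\le1\big\}\le\min\big\{2,\cW_1(\mu,\nu),\|\mu-\nu\|_{H^{-s}}\big\}.
\]

\medskip\noindent
\textbf{Step 1.} (Flows produced by the volatility.) The smooth density $\bar\rho$ is bounded below on $\bar J\times[0,1]^d$ by some $c_*>0$. Let $U$ be a $C^5$ function supported in the product of the interior of $J$ and $[0,1]^d$. Suppose that
\begin{equation}\label{eq:small}
|V(U)|\le c_*/2,\qquad\text{where }V(U):=\big(\partial_{11}U,\ 2\lambda^{-2}\partial_tU\big).
\end{equation}
Then $\rho^U=\bar\rho+\partial_{11}U$ is a flow of probability densities. Put
\[
a_1=\frac{\lambda^2\bar\rho+2\partial_tU}{\rho^U},\qquad a_j=\frac{\lambda^2\bar\rho}{\rho^U}\quad(2\le j\le d).
\]
These functions are of class $C_b^3$, take values in $[\lambda^2/3,3\lambda^2]$, and equal $\lambda^2$ outside the support of $U$. They satisfy $\partial_t\rho^U=\frac12\sum_j\partial_{jj}(a_j\rho^U)$. By uniqueness for this uniformly parabolic Fokker--Planck equation, the strong solution of
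\[
d\bar X_t^j=\sqrt{a_j(t,\bar X_t)}\,dW_t^j,\qquad\bar X_0=\xi,
\]
has marginal laws $\rho^U_t$. It is independent of $W^0$. Its volatility process, together with $b=0$, is an admissible control.

\medskip\noindent
\textbf{Step 2.} (A countable family of flows.) Let $\psi_1$ be an orthonormal wavelet of class $C^{d+5}$ with $\int\psi_1=\int x\psi_1=0$ and support in $[0,S]$, where $S$ is a power of two \cite{Dau}. Put $\psi=\psi_1^{\otimes d}$. Integrating twice in $x_1$ gives $\varphi$, supported in $[0,S]^d$, with $\partial_{11}\varphi=\psi$.

Let $k_0$ be a large integer, to be fixed in Step 5. For $k\ge k_0$, divide $[0,1]^d$ into $n_k=(2^k/S)^d$ cubes, indexed by $q\in\{0,\dots,2^k/S-1\}^d$, and put
\[
\psi_{k,q}(x)=\psi(2^kx-Sq),\qquad\varphi_{k,q}(x)=4^{-k}\varphi(2^kx-Sq).
\]
The functions $\psi_{k,q}=\partial_{11}\varphi_{k,q}$ are orthogonal, with squared $L^2$ norm $2^{-kd}$. Let $\mathcal I_k$ be the partition of $J$ into intervals of length $4^{-k}$, and let $I'$ be the middle half of $I\in\mathcal I_k$. By rescaling one fixed function, choose smooth $\chi_I$, with values in $[0,1]$ and compact support inside $I$, equal to $1$ on $I'$.

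We use the Gilbert--Varshamov argument. Let $\mathcal C_k\subset\{-1,1\}^{n_k}$ be maximal among the sets with $\mathcal C_k=-\mathcal C_k$ whose distinct words differ in at least $n_k/4$ places. The Hamming balls of radius $n_k/4$ around its words cover $\{-1,1\}^{n_k}$, so $\#\mathcal C_k\ge e^{n_k/8}$ by Hoeffding's inequality.

Consider arrays $z=(z_{I,q})$ with one row $z_I\in\{-1,0,1\}^{n_k}$ for each $I\in\mathcal I_k$, $k\ge k_0$, and with finitely many nonzero rows. Put
\[
U^z(t,x)=\sum_{k\ge k_0}\frac1k\sum_{I\in\mathcal I_k}\sum_qz_{I,q}\,\chi_I(t)\,\varphi_{k,q}(x).
\]
Let $\mathcal Z$ be the countable set of arrays for which $U^z$ satisfies \eqref{eq:small} and every nonzero row $z_I$ is obtained from a word $w_I\in\mathcal C_k$ by changing at most $n_k/16$ entries to zero. The word $w_I$ is then unique, and we call it the label of the row. A zero row has label $0$. Two rows of level $k$ with different labels differ in at least $n_k/8$ places. For $z\in\mathcal Z$, write $\rho^z=\rho^{U^z}$.

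To the pairs $(I,w)\in\mathcal I_k\times\mathcal C_k$, $k\ge k_0$, assign distinct integers $\nu(I,w)>2k+2$, and put
\[
r_{I,w}(t)=1_{I'}(t)\,(-1)^{\lfloor2^{\nu(I,w)}t\rfloor},\qquad r_{I,0}=0,\qquad f_z(t)=\sum_{k\ge k_0}\frac{2^{-ks}}k\sum_{I\in\mathcal I_k}r_{I,w_I}(t).
\]
Then $|f_z|\le1$. The functions $r_{I,w}$ are orthogonal in $L^2(J)$. Indeed, in a product of two of them, all factors other than the faster sign are constant on each period of that sign.

\medskip\noindent
\textbf{Step 3.} (A Lipschitz inequality.) We claim that for $t\in J$, $z,\tilde z\in\mathcal Z$ and $\theta,\tilde\theta\in\R$,
\begin{equation}\label{eq:lip}
|f_z(t)-f_{\tilde z}(t)|\le C_J\,\sD(\sT_\theta\rho_t^z,\sT_{\tilde\theta}\rho_t^{\tilde z}).
\end{equation}
We may take $\tilde\theta=0$. Write $\mu=\rho_t^z$ and $\tilde\mu=\rho_t^{\tilde z}$. We first show that
\begin{equation}\label{eq:transl}
\sD(\sT_\theta\mu,\tilde\mu)\ge c\,(|\theta|\wedge1).
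\end{equation}
Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$. The gradient of $g_1(x)=x_1\zeta(x/(4R))$ is bounded by a constant $C_1$ independent of $R$. Choose $R\ge\sqrt d$ so that $\bar\rho_t(|x|>R)\le1/(4+4C_1)$ for $t\in J$. The same bound holds for $\mu$ and $\tilde\mu$, which agree with $\bar\rho_t$ outside the unit cube. As $g_1$ is linear on that cube, $\mu(g_1)=\tilde\mu(g_1)$. For $|\theta|\le3R$ we have $\frac d{d\theta}(\sT_\theta\mu)(g_1)\ge3/4$, which gives \eqref{eq:transl}. For $|\theta|\ge3R$, the function $\zeta(\cdot/R)$ has integral at least $3/4$ under $\tilde\mu$ and at most $1/4$ under $\sT_\theta\mu$. So \eqref{eq:transl} holds in this case too.

Now suppose that $f_z(t)\ne f_{\tilde z}(t)$. Let $k$ be the first level with an interval $I\in\mathcal I_k$ such that $t\in I'$ and the labels of $z_I$ and $\tilde z_I$ differ. Then $|f_z(t)-f_{\tilde z}(t)|\le C2^{-ks}/k$. Put $g=\sum_q(z_{I,q}-\tilde z_{I,q})\psi_{k,q}$. Orthogonality gives
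\[
\mu(g)-\tilde\mu(g)=\frac{2^{-kd}}k\sum_q(z_{I,q}-\tilde z_{I,q})^2\ge\frac ck .
\]
The function $g$ is supported in the unit cube, and its derivatives of order $j\le d+5$ are bounded by $C2^{kj}$. By interpolation, $\|g\|_{H^s}+\|g\|_\infty+\|\nabla g\|_\infty\le C2^{ks}$. If $|\theta|\le c'2^{-k}/k$ with $c'$ small, then $(\sT_\theta\mu)(g)-\tilde\mu(g)\ge c/(2k)$, and so $\sD(\sT_\theta\mu,\tilde\mu)\ge c2^{-ks}/k$. For larger $|\theta|$, this bound follows from \eqref{eq:transl}. This proves \eqref{eq:lip}.

\medskip\noindent
\textbf{Step 4.} (The coefficient.) For $t\in J$, use McShane's extension formula to define
\[
\Phi_t(\mu)=\inf_{z\in\mathcal Z,\ \theta\in\mathbb Q}\big\{f_z(t)+C_J\sD(\mu,\sT_\theta\rho_t^z)\big\}.
\]
This function is Borel, bounded by $1+2C_J$, and $C_J$-Lipschitz for $\sD$. By \eqref{eq:lip} and continuity, $\Phi_t(\sT_\theta\rho_t^z)=f_z(t)$ for all $\theta\in\R$. Let $\sigma_t^0(\mu)$ have $(1,1)$ entry $\Phi_t(\mu)/(1+2C_J)$ and all other entries zero. It satisfies the bounds in the theorem.

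Take the control that Step 1 associates with $U^z$. The solution of \eqref{eq:sde} is
\begin{equation}\label{eq:explicit}
X_t=\bar X_t+\frac{\mathbf e_1}{1+2C_J}\int_0^tf_z(u)\,dW_u^{0,1}.
\end{equation}
Indeed, the conditional law of the right-hand side is a translate of $\rho_t^z$, so the coefficient has the required value on $J$. On any other interval of the construction, $\rho^z=\bar\rho$ is the flow of that interval's zero array, so the coefficient vanishes on its translates.

Put $G_{I,w}=\int r_{I,w}\,dW^{0,1}$. For $w\ne0$ these are independent centered Gaussian variables with variance $|I|/2$. It remains to show that the variables
\[
Z^z:=\int_Jf_z\,dW^{0,1}=\sum_{k\ge k_0}\frac{2^{-ks}}k\sum_{I\in\mathcal I_k}G_{I,w_I},\qquad z\in\mathcal Z,
\]
are almost surely unbounded above.

\medskip\noindent
\textbf{Step 5.} (Selection with hindsight.) For $I\in\mathcal I_k$, let $w_I^*$ maximize $G_{I,w}$ over $\mathcal C_k$. It is uniform on the symmetric set $\mathcal C_k$, so its entries are centered. The expected maximum of $n\ge2$ independent standard Gaussians is at least $c\sqrt{\log n}$. Therefore
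\begin{equation}\label{eq:gain}
\E^0G_{I,w_I^*}\ge c\,2^{-k}2^{kd/2}.
\end{equation}

We build a random array $z^*$ level by level. Let $V_k$ be the value of $V(U^z)$ for the array formed by the levels below $k$. For $I\in\mathcal I_k$, the cell $(I,q)$ is the product of $I$ and the cube with index $q$. Call it \emph{bad} if $|V_k|>c_*/4$ at its center. Call $I$ \emph{kept} if at most $n_k/16$ of its cells are bad. If $I$ is kept, let $z_I^*$ be $w_I^*$ with the entries of the bad cells changed to zero. Otherwise let $z_I^*=0$.

Level $j$ contributes to $V$ a term of size at most $C/j$, with spatial gradient at most $C2^j/j$ and time derivative at most $C4^j/j$. Thus the oscillation of $V_k$ on a cell of level $k$ is at most $C/k_0$. On a cell with $z^*_{I,q}\ne0$ we get $|V_{k+1}|\le c_*/4+C/k_0$, while $V_{k+1}=V_k$ on the other cells. For large $k_0$, induction gives $|V_k|\le c_*/2$ for all $k$. Hence each truncation of $z^*$ to finitely many levels belongs to $\mathcal Z$.

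Whether a cell of level $k$ is bad, and whether $I$ is kept, depend only on the Gaussians of lower levels. It follows that $(V_k(t,x))_k$ is a martingale for each $(t,x)$, and
\[
\E^0|V_k(t,x)|^2\le C\sum_{j\ge k_0}j^{-2}\le C/k_0 .
\]
Fix $k_0$ so large that, in addition, each cell is bad with probability at most $1/32$. By Markov's inequality, each $I$ is kept with probability at least $1/2$. This event is independent of $G_{I,w_I^*}$.

Let $\mathcal Z_n$ be the finite set of arrays in $\mathcal Z$ that vanish above level $n$. Since $\#\mathcal I_k=4^k|J|$ and $s=1+d/2$, \eqref{eq:gain} yields
\[
\E^0\max_{z\in\mathcal Z_n}Z^z\ge c\sum_{k=k_0}^n\frac{2^{-ks}}k\,4^k\,2^{-k}2^{kd/2}=c\sum_{k=k_0}^n\frac1k\longrightarrow\infty .
\]
By the Gaussian Poincar\'e inequality, the variance of this maximum is at most $\max_z\operatorname{Var}Z^z\le|J|$. The maxima increase with $n$, so they tend to infinity almost surely.

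Finally, every $t\in(0,T]$ lies to the right of one of the countably many intervals $J$, and then $\rho_t^z=\bar\rho_t$. The conclusion follows from \eqref{eq:explicit} and Proposition \ref{prop:structure}(i).
\end{proof}

\subsection{Extremal Points of Random Fields}

\begin{corollary}\label{cor:max}
Assume ($\cA$1) and ($\cA$2), or consider the frozen case. Let $u(t,\mu)$ be an $\mathbb F^0$-adapted real random field that is almost surely continuous on $[0,T]\times\cP_2(\R^d)$. Then $\bar u_t:=\max_{\mu\in\cR_t}u(t,\mu)$ is a continuous adapted process. For every $\mathbb F^0$-stopping time $\tau\le T$, there is $\boldsymbol\rho^*\in\cP_L^\tau$ such that
\[
u(\tau,\boldsymbol\rho^*)=\bar u_\tau=\esssup_{\boldsymbol\rho\in\cP_L^\tau}u(\tau,\boldsymbol\rho)\quad\text{a.s.}
\]
In contrast, for the coefficient of Theorem \ref{thm:failure} and $u(\mu)=\int\arctan x_1\,\mu(dx)$, the essential supremum over $\cP_L^t$ is not attained for any $t>0$.
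\end{corollary}

\begin{proof}
Since $\cR$ is compact, $\cR_t=\{\nu_t:\nu\in\cR\}$. The map $(t,\nu)\mapsto u(t,\nu_t)$ is uniformly continuous on $[0,T]\times\cR$, so $\bar u$ is continuous. It is adapted because $\bar u_t=\sup_nu(t,\rho_t^{\alpha_n})$. The set $\cR_\tau$ is compact and is the closure of a sequence of $\cF_\tau^0$-measurable points. A Carath\'eodory function has a measurable maximizer on such a set \cite[Theorem 18.19]{AB}. By Proposition \ref{prop:structure}(ii), this maximizer belongs to $\cP_L^\tau$ and realizes the essential supremum. In the setting of Theorem \ref{thm:failure}, the essential supremum is $\pi/2$, while $u<\pi/2$ everywhere.
\end{proof}

Attainment and continuity in time are the properties used in Steps 2 and 5 of the comparison argument in \cite[Theorem 3.3]{CQB}. Corollary \ref{cor:max} provides them for the closed sets $\cP_L^\tau$ without compactness in probability. We make no claim here about the other steps of that argument.

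\appendix
\section{Appendix}

\subsection{Entropy of a Convex Hull}

The following is a weak form of a classical bound; see \cite[Theorem 2.6.9]{vdVW}. The proof uses Maurey's sampling argument.

\begin{lemma}\label{lem:entropy}
Let $\Psi$ be as in ($\cA$2), let $w(x)=(1+|x|)^{-1/100}$, and let $\cB$ be the closed convex hull of
\[
\Sigma=\big\{w(x)\big(\theta\Psi(x)+\nabla\Psi(x)v\big):x\in\R^d,\ |\theta|\le1,\ |v|\le1\big\}.
\]
For every $\eps>0$ that is small enough in terms of $d$ and $\gamma$, and all $r,\eta>0$, the set $r\cB$ has an $\eta$-net in $H$ with at most $\exp(C(r/\eta)^{2-2\eps})$ points, where $C=C(d,\gamma,K,\eps)$.
\end{lemma}

\begin{proof}
By scaling and the boundedness of $\cB$, it suffices to treat $r=1$ and $\eta\le1$. For $\zeta\le1$, the points of $\Sigma$ with $|x|\ge C\zeta^{-100}$ are within $\zeta$ of $0$. The parametrization of $\Sigma$ is $\gamma$-H\"older. Hence $\Sigma$ has a $\zeta$-net $\Sigma_\zeta\subset\Sigma$ with at most $C\zeta^{-p}$ points, for some $p=p(d,\gamma)\ge2$.

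Take $\zeta=\eta^{1/p}$. Every point of $\cB$ is within $\eta$ of $\E Z$ for some random variable $Z$ with values in $\Sigma_\eta$. Let $Z'$ be a nearest point to $Z$ in $\Sigma_\zeta$. The vector $\E Z'$ lies in a bounded part of a fixed subspace of dimension at most $C/\eta$. That set has an $\eta$-net of log-cardinality at most $C\eta^{-1}\log(2/\eta)$.

The average of $\lceil\zeta^2/\eta^2\rceil$ independent copies of $Z-Z'$ has mean square distance at most $\eta^2$ from $\E(Z-Z')$. So some realization of the average is within $\eta$ of it. The logarithm of the number of possible averages is at most $C\eta^{-2+2/p}\log(2/\eta)$. This gives a $3\eta$-net of $\cB$, and the assertion follows for any $\eps<1/p$.
\end{proof}

\subsection{A Deviation Inequality}

Recall the notation $\sS_J(g)$, $|g|_J$ and $h_k$ from the proof of Lemma \ref{lem:apriori}.

\begin{lemma}\label{lem:deviation}
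Let $J\subset[0,1]$ be an interval, and let $g,g^n$ be $\mathbb F$-progressive processes in $\R^{d\times m}$, bounded by $C_1$.
\begin{enumerate}[(i)]
\item There is $C=C(d,C_1)$ such that $\PP\big(\sS_J(g)>C\sqrt\ell\,(|g|_J+h_k^2)\big)\le e^{-2\ell}$ whenever $\ell\ge k\ge1$.
\item Almost surely, $\sS_J(g)=0$ on $\{|g|_J=0\}$. If $|g^n|_J\to0$ in probability on an arbitrary event, then $\sS_J(g^n)\to0$ in probability on that event.
\end{enumerate}
\end{lemma}

\begin{proof}
The exponential martingale inequality, applied to each coordinate, gives
\[
\PP\big(\sS_J(g)>x,\ |g|_J\le r\big)\le2d\exp\big(-x^2/(2dr^2)\big),\qquad x,r>0 .
\]
Letting $r\to0$ gives (ii). For (i), take $r=2^ih_k^2$ and $x=C\sqrt\ell\,r/2$, and sum over the integers $0\le i\le2k+1+\log_2(1+C_1)$. The least such $r$ with $r\ge|g|_J$ is at most $2(|g|_J+h_k^2)$, and the sum is at most $e^{-2\ell}$ when $C$ is large.
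\end{proof}

\end{document}
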